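\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\LARGE Firing orders in inhibitory networks with transitions by escape: a global analysis \textit{via} the singular escape map}

\bigskip

Two neurons that take turns escaping from each other's inhibition can sustain a stable rhythm. Yu, Rubin and Thomas found that the analogous equal-duration rhythm of three neurons is unstable. We ask which firing orders escape can produce, and which of them a typical solution follows. We treat the singular limit of $N\ge3$ cells, possibly all different, with one cell active at a time. Each silent duration is assumed to be a bounded, increasing, strictly concave function of the preceding active duration, vanishing at zero and having a H\"older derivative. A single inequality then decides whether any periodic rhythm exists. When it holds, every periodic firing order that involves all the cells is produced by exactly one periodic orbit, a saddle with $N-2$ unstable multipliers. Almost every initial state has the statistics of one mixing measure, which has $N-2$ positive Lyapunov exponents and gives every finite firing order a positive frequency. For conductance-based networks with step-function synapses, in which inhibition can end an active phase early enough, we prove that exponentially many of these rhythms coexist at a small positive timescale ratio.

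\section{Introduction}

In a network with mutual inhibition, activity passes from one cell to another by \emph{release} when the active cell gives way, and by \emph{escape} when a silent cell overcomes its inhibition \citep{wang1992,skinner1994}. Escape is attractive for two-cell pattern generators because it lets a tonic drive tune one phase almost independently of the other \citep{daun2009}. With three or more cells, the order of activation becomes a dynamical variable. \cite{rubin2012} constructed maps that predict this order in a three-cell network, and \cite{collens2020} charted coexisting three-cell rhythms numerically. Inhibition is also known to be able to cause irregular firing \citep{terman2013}.

While comparing the controllability of triphasic rhythms, \cite{yu2023} met a case that they had to set aside. For three identical cells with intrinsic escape, the equal-duration rhythm was unstable. Their Appendix~C studies this through a function $f$ that converts an active duration into the following silent duration. That function defines a dynamical system far from the equal-duration rhythm as well, where cells overtake one another. Which firing orders does this system allow, and what does a typical solution do?

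We answer both questions for any $N\ge3$, with a separate concave function $f_i$ for each cell (hypothesis (H) below). The deciding quantity is
\begin{equation}\label{eq:load}
\ell=\sum_{i=1}^N\ell_i,\qquad \ell_i=\frac1{1+f_i'(0)} .
\end{equation}
If $\ell\ge1$, the singular system has no periodic rhythm. If $\ell<1$, it has exactly one for every periodic order involving all the cells, and almost every solution is chaotic.

The closest earlier results come from the theory of switched flows. In the \emph{switched arrival system}, $N$ tanks drain at constant rates and a server moves to whichever tank runs empty. \cite{chase1993} proved that this system is chaotic for $N=3$. \cite{schurmann1995} found its invariant density and entropy for all $N$, and \cite{blank2004} studied more general motions along straight lines. In our notation the switched arrival system has linear $f_i$ and $\ell=1$. Its total fluid is conserved, and its analysis rests on a piecewise affine Markov map. Saturating neuronal kinetics give a nonlinear map with no conserved quantity. The slopes $f_i'$ may lie on either side of $1$, and arbitrarily many transitions may occur in a bounded time.

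Our main tool is a timing estimate that is uniform over all firing orders. One ingredient is adapted from \cite{avila2015}, who observed that the matrices of the fully subtractive continued fraction algorithm act as stochastic matrices on suitable hyperplanes. That algorithm corresponds to $f_i(t)=t$.

Section~\ref{sec:model} describes the network and its singular limit. Section~\ref{sec:results} gives the three theorems, and section~\ref{sec:disc} discusses their consequences and limits. The appendices contain an example and the technical derivations.

\section{Model systems}\label{sec:model}

\subsection{Fast-slow inhibitory network}

\paragraph{Equations}
On the slow timescale, consider
\begin{equation}\label{eq:ode}
\epsilon v_i'=P_i(v_i,h_i,n_i),\qquad h_i'=Q_i(v_i,h_i),\qquad n_i=\#\{j\ne i:v_j>\theta\},
\end{equation}
for $i=1,\dots,N$. The functions are smooth in $(v,h)$, each $P_i$ is nonincreasing in $n$, and each cell is confined to a compact rectangle. The relaxation oscillator circuit of \cite{yu2023} takes this form when its steep synaptic sigmoid is replaced by a step and the weights onto each cell are equal.

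\paragraph{Transition mechanisms}
Dropping the index, we assume that each cell has levels $B<D\le U$, interior to its range of $h$, with the following properties.
\begin{itemize}
\item[(E1)] The function $P(\cdot,h,1)$ has a zero $v^S(h)\le\theta$, continuous on $[B,U]$, and $Q^S(h):=Q(v^S(h),h)>0$. For $h<U$ we have $v^S(h)<\theta$, with $P_v<0$ at this zero and $P>0$ below it. For $h<D$ we also have $P<0$ everywhere above it.
\item[(E2)] The function $P(\cdot,h,0)$ has a zero $v^A(h)>\theta$, continuous on $[B,U]$, at which $P_v<0$. The rate $Q^A(h):=Q(v^A(h),h)$ vanishes at $B$ and is negative on $(B,U]$. For $v\ge\theta$, $P(v,U,0)$ has the sign of $v^A(U)-v$.
\item[(E3)] We have $P_h>0$ at $(v^S(U),U,1)$, and $P(v,U,1)>0$ for all $v\le\theta$ other than $v^S(U)$. If $v^S(U)=\theta$, then also $P_v<0$ at that point.
\end{itemize}
Thus an inhibited cell escapes at $h=U$. The escape is intrinsic if $v^S(U)<\theta$ and synaptic if $v^S(U)=\theta$.

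During the active phase, $h(t)$ solves $h'=Q^A(h)$ with $h(0)=U$. Define $t^*$ by $h(t^*)=D$. Inhibition that arrives at a time $t>t^*$ silences the cell at once, and the cell escapes again after a further time
\begin{equation}\label{eq:f}
f(t)=\int_{h(t)}^U\frac{dh}{Q^S(h)},\qquad\text{so that}\qquad f'(t)=\frac{|Q^A(h(t))|}{Q^S(h(t))}.
\end{equation}
If the cell has no depolarized plateau under inhibition, then $D=U$ and $t^*=0$. Our standing assumptions are $N\ge3$ and the following.
\begin{itemize}
\item[(H)] Each $f_i:[0,\infty)\to[0,\infty)$ is bounded and $C^1$, with $f_i(0)=0$. Its derivative is positive, strictly decreasing, and H\"older continuous on bounded intervals.
\end{itemize}
Under (H), $\ell_i$ is the infimum of the duty cycle $t/(t+f_i(t))$. Appendix~\ref{app:model} verifies (H) for persistent sodium cells and gives an example with $\ell<1$ and all $t_i^*=0$.

\subsection{The escape map}

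Suppose that cell $i$ has just become active. Let $r_l>0$ be the time until cell $l\ne i$ escapes, and put $r_i=0$. These states form the open positive orthant $X_i$ of $E_i=\{x\in\R^N:x_i=0\}$. Write $X=\bigcup_iX_i$. If $t=\min_{l\ne i}r_l$ is attained only at $j$, the next state $\Phi(r)\in X_j$ is
\begin{equation}\label{eq:map}
\Phi(r)_l=r_l-t\quad(l\ne i),\qquad \Phi(r)_i=f_i(t).
\end{equation}
We call $\Phi$ the \emph{escape map}. Each branch is a diffeomorphism onto its image, with Jacobian determinant $\pm f_i'(t)$. Hence Lebesgue-almost every state avoids ties forever. For three identical cells, the branch that preserves the cyclic order is $(x,y)\mapsto(f(y),x-y)$, the step used by \cite{yu2023}.

An orbit of $\Phi$ describes the singular limit of \eqref{eq:ode} as long as each active duration exceeds the corresponding $t_i^*$. This is no restriction when all $t_i^*=0$.

Along an orbit $(r^k)$, let $w_k$ be the active cell and $t_k$ its active duration. A \emph{word} is a sequence in $\{1,\dots,N\}$ with $w_{k+1}\ne w_k$, and the word $(w_k)$ is the \emph{firing order} of the orbit. A two-sided word is \emph{recurrent} if every letter occurs infinitely often in both directions. A two-sided orbit is \emph{complete} if $\sum_{k<0}t_k=\sum_{k\ge0}t_k=\infty$.

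\section{Firing orders and their statistics}\label{sec:results}

We first set up the timing estimate, assuming $\ell<1$. Fix $\delta>0$ so small that the numbers $\alpha_i=1/(1+f_i'(\delta))$ have sum $1-\gamma$ with $\gamma>0$. Write
\[
|x|=\sum_l|x_l|,\qquad \|x\|=\sum_l\alpha_l|x_l|,\qquad V_J(r)=\sum_{l\in J}\alpha_lr_l .
\]
Call step $k$ \emph{short} if $t_k\le\delta$, and \emph{long} otherwise. Since $\alpha_if_i'(\delta)=\gamma+\sum_{l\ne i}\alpha_l$,
\begin{equation}\label{eq:drift}
V_J(r^{k+1})\ge V_J(r^k)+\gamma t_k\qquad\text{if step $k$ is short and }w_k\in J .
\end{equation}
After a long step, $\|r^{k+1}\|\ge\min_i\alpha_if_i(\delta)$. Consequently the set
\[
K=\{r\in X:\|r\|\ge\kappa,\ \max_lr_l\le M\}
\]
is forward invariant whenever $0<\kappa\le\min_i\alpha_if_i(\delta)$ and $M\ge\max_i\sup f_i$. Every state lies in such a set. Constants $c,C>0$ may depend on $K$ and the $f_i$, but never on the word or its length. We write $\asymp$ for equality up to such factors.

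Given a word and positive slopes $a_k$, consider the linear recurrence on $x^k\in E_{w_k}$
\begin{equation}\label{eq:lin}
x_l^{k+1}=x_l^k-\xi_k\quad(l\ne w_k),\qquad x^{k+1}_{w_k}=a_k\xi_k,\qquad\text{where }\xi_k=x^k_{w_{k+1}} .
\end{equation}
Backward in time it has nonnegative coefficients: $\xi_k=x^{k+1}_{w_k}/a_k$ and $x_l^k=x_l^{k+1}+\xi_k$. Its adjoint, a discrete counterpart of the equation for the local timing response curve, acts on $\eta^k\in E_{w_k}$ by
\begin{equation}\label{eq:adj}
\eta_l^{k+1}=\eta_l^k\quad(l\ne w_k,w_{k+1}),\qquad \eta^{k+1}_{w_k}=\frac1{a_k}\sum_l\eta^k_l .
\end{equation}
The product $\eta^k\cdot x^k$ is constant. Let $\one$ denote the vector of $E_{w_k}$ whose $N-1$ free coordinates equal $1$. Call $\eta^k\neq0$ \emph{balanced} if $\eta^k_l\ge c|\eta^k|$ for all $l\ne w_k$. For two sequences of slopes and a common initial vector $\eta^m=\tilde\eta^m\ge0$, induction on the coordinates gives
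\begin{equation}\label{eq:ratio}
|\eta^n|\le|\tilde\eta^n|\exp\sum_{k=m}^{n-1}\bigl|\log(a_k/\tilde a_k)\bigr| .
\end{equation}

If two orbit segments $r,\tilde r$ have the same word, their difference solves \eqref{eq:lin} with the \emph{secant slopes} $a_k=(f_{w_k}(t_k)-f_{w_k}(\tilde t_k))/(t_k-\tilde t_k)$. When $t_k=\tilde t_k$ this means the derivative, so the case $r=\tilde r$ gives the linearization of $\Phi$. Let $R(m,n)$ be the largest number of subintervals of $[m,n]$, overlapping at most at endpoints, each of which contains every letter.

\begin{proposition}\label{prop}
Assume (H) and $\ell<1$. There is $\rho\in(0,1)$ such that the following holds for any two orbit segments in $K$ with the same word $w_m\dots w_n$. Use their secant slopes, and let $\eta^m=\one$.
\begin{itemize}
\item[(a)] Every $\eta^k$ is balanced. Any other adjoint solution with a nonzero, nonnegative initial vector is balanced at $k$ once $[m,k]$ contains every letter.
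\item[(b)] $|\eta^k|\ge c\rho^{-R(m,k)}$.
\item[(c)] If a solution $x$ of \eqref{eq:lin} is orthogonal to an adjoint solution that is balanced throughout $[m,n]$, then $|x^k|\le C\rho^{R(k,n)}|x^n|$.
\item[(d)] Every solution of \eqref{eq:lin} satisfies $|x^k|\le C\bigl(\rho^{R(m,k)}|x^m|+\rho^{R(k,n)}|x^n|\bigr)$.
\item[(e)] $\sum_{k=m}^{n-1}|\log f'_{w_k}(t_k)-\log f'_{w_k}(\tilde t_k)|\le C$.
\end{itemize}
\end{proposition}

The derivation is in Appendix~\ref{app:timing}. Since $K$ is bounded, (d) shows that the nearby firing order nearly determines the state:
\begin{equation}\label{eq:close}
|r^k-\tilde r^k|\le C\bigl(\rho^{R(m,k)}+\rho^{R(k,n)}\bigr).
\end{equation}

\subsection{Which firing orders occur}

\begin{theorem}\label{thm:orders}
Assume (H). If $\ell\ge1$, the escape map has no periodic orbit. If $\ell<1$, then:
\begin{itemize}
\item[(a)] Every recurrent word is the firing order of exactly one complete orbit.
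\item[(b)] Every infinite forward orbit activates every cell infinitely often. Two such orbits with the same firing order converge to each other.
\item[(c)] Periodic orbits correspond one-to-one to periodic words containing every letter. Each has one multiplier in $(0,1)$ and $N-2$ multipliers of modulus greater than $1$.
\end{itemize}
\end{theorem}

\begin{proof}
By strict concavity, one step changes $\sum_l\ell_lr_l$ by $\ell_if_i(t)-(\ell-\ell_i)t<(1-\ell)t$. This excludes periodic orbits when $\ell\ge1$. Now let $\ell<1$.

We first realize a finite word $u=w_0\dots w_n$. Fix $s>0$ and a set $K$ containing $\{r\in X:|r|=s\}$. Replace each $f_i$ beyond $M$ by its tangent line, which does not affect orbits in $K$. The inverse branches then compose to a diffeomorphism $G_u$ from $X_{w_n}$ onto the set of states whose firing order begins with $u$. For $\zeta\in X_{w_n}$ with $|\zeta|=1$,
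\begin{equation}\label{eq:ray}
\frac{d}{d\lambda}|G_u(\lambda\zeta)|=\eta^n\cdot\zeta ,
\end{equation}
where $\eta^0=\one$ and the slopes are $f'_{w_k}(t_k)$. The slopes are bounded above, so this derivative has a positive lower bound depending only on $u$. Also $G_u(\lambda\zeta)\to0$ as $\lambda\to0$. Exactly one $\lambda$ therefore gives $|G_u(\lambda\zeta)|=s$, and we obtain a segment in $K$ with word $u$.

(a) Given a recurrent word, choose for each $n$ a segment in $K$ with word $w_{-n}\dots w_n$. By \eqref{eq:close}, these converge at each index. The limit has nonnegative coordinates, satisfies $\|r^k\|\ge\kappa$, and obeys \eqref{eq:map} with $t_k=r^k_{w_{k+1}}$.

If $t_k=0$, then $t_{k+1}\le f_{w_k}(t_k)=0$, so all later durations vanish. Every letter occurs again, so this would force $r^k=0$. Thus all $t_k$ are positive, and the limit is an orbit in $K$. It is complete, because activating every cell after index $k$ takes time $\max_lr_l^k\ge\kappa$.

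Conversely, consider any complete orbit with this word. Each cell has been active before index $k$, so $r^k_l\le M$. There is a long step before $k$, since otherwise \eqref{eq:drift} gives $\|r^k\|\ge\gamma\sum_{j<k}t_j=\infty$. So the orbit lies in $K$, and \eqref{eq:close} gives uniqueness.

(b) Let $J$ be the set of letters that occur infinitely often. If some letter is not in $J$, its finite waiting time gives $\sum t_k<\infty$. By \eqref{eq:drift}, $V_J(r^k)$ is eventually positive and increasing. But $V_J(r^k)\le\sum_{j\ge k}t_j\to0$, a contradiction. Convergence follows from \eqref{eq:close} on letting $n\to\infty$ and then $k\to\infty$.

(c) The correspondence follows from (b) and the uniqueness in (a). Let $A$ be the derivative of $\Phi^p$ at a point of period $p$. The adjoint over one period is $A^{-T}$, which is a positive matrix by Proposition~\ref{prop}(a). Its Perron eigenvalue $\Lambda$ exceeds $1$ by Proposition~\ref{prop}(b). Its Perron vector $\eta$ generates a solution that is balanced at all times. By Proposition~\ref{prop}(c), $A^{-n}\to0$ on the invariant hyperplane $\eta^\perp$. This gives $N-2$ multipliers outside the unit circle, and the remaining one is $1/\Lambda$.
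\end{proof}

For a recurrent word $w$, let $\pi(w)$ be the state at index $0$ of its complete orbit. By \eqref{eq:close}, $\pi$ is continuous on the set of recurrent words.

\subsection{What a typical solution does}

\begin{theorem}\label{thm:stat}
Assume (H) and $\ell<1$. The escape map has a mixing invariant probability measure $\mathfrak m$ with the following properties.
\begin{itemize}
\item[(a)] For Lebesgue-almost every initial state, $\frac1n\sum_{k<n}\varphi(w_k,r^k)\to\int\varphi\,d\mathfrak m$ for every continuous $\varphi$ on $\{1,\dots,N\}\times\R^N$.
\item[(b)] For Lebesgue-almost every initial state, every finite word occurs with a positive limiting frequency, which does not depend on the state.
\item[(c)] The measure $\mathfrak m$ has $N-2$ positive Lyapunov exponents and one negative exponent. Its entropy is the sum of the positive exponents.
\end{itemize}
\end{theorem}

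\begin{proof}
Fix $0<s_1<s_2$ and a set $K$ containing $S=\{r\in X:s_1\le|r|\le s_2\}$. Let $\nu$ be the law of the forward firing order for a uniformly distributed state in $S$. Write $[u]$ for the set of one-sided words beginning with $u$, and $\sigma$ for the shift.

\emph{The probability of a word.} For a segment in $K$ with word $u=w_0\dots w_n$, take the slopes $f'_{w_k}(t_k)$ and $\eta^0=\one$, and put
\[
W(u)=\Bigl(|\eta^n|\prod_{k<n}f'_{w_k}(t_k)\Bigr)^{-1}.
\]
By Proposition~\ref{prop}(e) and \eqref{eq:ratio}, another choice of segment changes $W(u)$ by a bounded factor. Change variables first to $r^n=\lambda\zeta$, and then from $\lambda$ to $s=|r^0|$ using \eqref{eq:ray}. This gives
\begin{equation}\label{eq:gibbs}
\nu[u]=\text{const}\int_{|\zeta|=1}\int_{s_1}^{s_2}\frac{\lambda^{N-2}\,ds\,d\zeta}{(\eta^n\cdot\zeta)\prod_{k<n}f'_{w_k}(t_k)}\asymp W(u),
\end{equation}
because $\lambda=|r^n|\asymp1$ and $\eta^n$ is balanced.

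Balance also gives $c|\eta^k|\one\le\eta^k\le|\eta^k|\one$. The adjoint preserves order, so
\[
W(w_0\dots w_n)\asymp W(w_0\dots w_k)\,W(w_k\dots w_n).
\]
Since $N\ge3$, any two words can be joined through one extra letter. If $u$ has $n$ letters and $u'$ is any finite word, it follows that
\begin{equation}\label{eq:qb}
\nu\bigl([u]\cap\sigma^{-n-1}[u']\bigr)\asymp\nu[u]\,\nu[u'].
\end{equation}

\emph{An invariant law.} The next step is the standard argument for Gibbs measures (cf.\ \citealp{bowen1975}). Summing \eqref{eq:qb} over $u$ gives $\nu(\sigma^{-n-1}[u'])\asymp\nu[u']$. Any weak limit point $\mu$ of the averages of $\sigma^n_*\nu$ is therefore invariant, with $\mu\asymp\nu$ on cylinders and hence on Borel sets. In particular, $\mu$ satisfies \eqref{eq:qb} with any Borel set in place of $[u']$.

A tail event $E$ can be written as $\sigma^{-n-1}E'$ with $\mu(E')=\mu(E)$. So $\mu([u]\cap E)\ge c\mu[u]\mu(E)$ for all $u$. This extends from cylinders to the complement of $E$, which shows that $\mu(E)$ is $0$ or $1$. Thus $\mu$ is exact, and therefore mixing. Enlarging $S$ gives an ergodic measure with respect to which $\mu$ is absolutely continuous, so it gives the same measure.

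\emph{Time averages.} Birkhoff's theorem and \eqref{eq:gibbs} now prove (b). The two-sided extension $\hat\mu$ of $\mu$ is mixing and is carried by recurrent words. Put $\mathfrak m=\pi_*\hat\mu$. For $\mu$-almost every future, there is a past such that the resulting complete orbit has the averages in (a). By Theorem~\ref{thm:orders}(b), every orbit with that future has the same averages. Since $\nu\ll\mu$ for every $S$, this proves (a).

\emph{Exponents and entropy.} Let $A_n$ be the derivative of $\Phi^n$ along an $\mathfrak m$-typical orbit. The one-step derivatives and their inverses are bounded on $K$, so Oseledets' theorem applies. The word $12\dots N$ has positive frequency, so $\liminf R(0,n)/n>0$. By Proposition~\ref{prop}(c), every nonzero vector of $\one^\perp$ grows exponentially. Hence at least $N-2$ exponents are positive.

The matrix $A_n^{-1}$ is nonnegative, and its entries sum to $|\eta^n|$. The least exponent is therefore $-\lim\frac1n\log|\eta^n|$, which is negative by Proposition~\ref{prop}(b).

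Finally, $(\Phi,\mathfrak m)$ is a factor of $(\sigma,\hat\mu)$ and has $(\sigma,\mu)$ as a factor, so all three have the same entropy. By \eqref{eq:gibbs} and the Shannon--McMillan--Breiman theorem, this entropy is
$\lim\frac1n(\log|\det A_n|+\log|\eta^n|)$. That is the sum of all exponents except the least.
\end{proof}

\subsection{Away from the singular limit}

For $L\ge N$, let $\Sigma_L$ be the compact set of two-sided words in which any $L$ consecutive letters include all $N$ letters. By continuity of $\pi$, the active durations on the corresponding complete orbits have a positive minimum $\tau_L$. For a solution of \eqref{eq:ode}, the firing order is the order of upward crossings of $\theta$.

\begin{theorem}\label{thm:ode}
Assume (E1)--(E3), (H), $\ell<1$ and $\max_it_i^*<\tau_L$. There is $\epsilon_L>0$ such that, for $0<\epsilon<\epsilon_L$, every periodic word in $\Sigma_L$ is the firing order of a periodic solution of \eqref{eq:ode}.

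If all $t_i^*=0$, this holds for every $L$. In that case, for any $b<N-1$ and all sufficiently small $\epsilon$, there are at least $b^p$ periodic solutions with at most $p$ transitions per period, for all large $p$.
\end{theorem}

\begin{proof}
Appendix~\ref{app:passage} constructs Poincar\'e sections with coordinates $(r,z)$. Here $r$ lies in a closed neighborhood of $\pi(\Sigma_L)$, and $z$, in a fixed cube about $0$, lists the deviations of the voltages from their branches. For small $\epsilon$ the passage map $\Psi_\epsilon$ is continuous, and $\Psi_\epsilon(r,z)\to(\Phi(r),0)$ uniformly.

Let $(r^k)$ be the orbit of a word of period $p$ in $\Sigma_L$. Consider $p$-periodic solutions of
\begin{equation}\label{eq:inhom}
x^{k+1}-D\Phi(r^k)x^k=e^k .
\end{equation}
Choose $n$ with $2C\rho^{\lfloor n/L\rfloor}\le\frac12$, where $C$ is the constant in Proposition~\ref{prop}(d). On $[k-n,k+n]$, a solution differs by at most $C_n\sup|e|$ from the homogeneous solution with the same initial value. Hence $|x^k|\le\frac12\sup|x|+C_n'\sup|e|$, and so $\sup|x|\le C_L\sup|e|$. In particular, \eqref{eq:inhom} has a unique periodic solution for each periodic $e$. The constant $C_L$ does not depend on the word or on $p$.

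Given a periodic sequence $(x^k,z^k)$ with $|x^k|\le x_0$ and $z^k$ in the cube, define $e^k$ and $\hat z^{k+1}$ by
\[
\Psi_\epsilon(r^k+x^k,z^k)=\bigl(r^{k+1}+D\Phi(r^k)x^k+e^k,\ \hat z^{k+1}\bigr).
\]
Let $\hat x$ be the periodic solution of \eqref{eq:inhom} for this $e$. The map $\Phi$ is $C^1$ near the compact set $\pi(\Sigma_L)$. Choosing first $x_0$ and then $\epsilon$ small, independently of the word, makes $C_L\sup|e|\le x_0$ and keeps $\hat z$ in the cube. By Brouwer's theorem, $(x,z)\mapsto(\hat x,\hat z)$ has a fixed point, which is the required solution.

For the count, there are at least $(N-1)^{q-N-1}$ words of length $q>N$ that begin with $12\dots N$ and do not end in $1$. All their periodic concatenations lie in $\Sigma_{2q}$. Take $q$ so large that $(N-1)^{(q-N-1)/q}>b$.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Consequences for control}
A tonic drive acts on the escape map only by changing one of the $f_i$. As long as (H) holds, the theorems have three consequences.
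\begin{itemize}
\item Neither differences between cells nor a choice of drives can stabilize any firing order.
\item All periodic firing orders that involve every cell appear together, when $\ell$ falls below $1$.
\item For $\ell<1$, the mean phase durations are well defined and are the same for almost every initial state. A sensitivity analysis in this regime should concern these means. We have not determined whether they are differentiable in the drives.
\end{itemize}

\paragraph{Stable rhythms in simulations}
\cite{yu2023} observed stable short-long patterns for intrinsic escape and a stable cyclic rhythm for synaptic escape. By Theorem~\ref{thm:orders}, an escape map satisfying (H) cannot account for their stability. It must come from effects that the map omits, such as overlapping active phases or finite jump times. Their data point the same way. In a cyclic orbit of $\Phi$, every $t_i+f_i(t_i)$ equals the period, so identical cells have equal durations. Their Table~3 reports changes of $-0.3198$ and $-0.3978$ for the two unperturbed cells. We do not claim that their parameter sets are chaotic.

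\paragraph{Limitations}
Theorems~\ref{thm:orders} and~\ref{thm:stat} concern the singular map. When some $t_i^*>0$, a typical orbit of this map may contain activations too short for the cells to follow. Theorem~\ref{thm:ode} proves that the rhythms coexist for $\epsilon>0$, but not that they lie in an attractor. Nearly simultaneous escapes could create stable states, much as small cuts at the corners of a switched flow can \citep{blank2004}. We have also assumed that a cell receives the same inhibition from each of the others. With unequal weights, recovery depends on the intervening firing order, and a different map is needed.

\appendix

\section{Model details}\label{app:model}

The persistent sodium cell of \cite{yu2023}, with capacitance $C_m$, has
\begin{align*}
C_mP&=g_\text{NaP}m_\infty(v)h(V_\text{Na}-v)-g_\text{L}(v-V_\text{L})-ng_\text{I}(v-V_\text{I})-g_\text{E}d(v-V_\text{E}),\\
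Q&=(h_\infty(v)-h)\cosh\bigl((v-\theta_h)/(2\sigma_h)\bigr),
\end{align*}
on $[V_\text{I},V_\text{Na}]\times[0,1]$. Here $m_\infty$ and $h_\infty$ are logistic functions, $h_\infty$ is decreasing, and $h_\infty(\theta_h)=\frac12$.

Suppose that (E1)--(E3) hold and that $v^S\le\theta_h\le v^A$. Since $P_h>0$, both branches increase with $h$. Both factors of $Q^S$ then decrease with $h$, and both factors of $|Q^A|$ increase. By \eqref{eq:f}, $f'$ is positive and strictly decreasing. Each nullcline is the graph of a nonconstant analytic function of $v$, so the branches are H\"older continuous in $h$, even at a knee. Finally, $f$ is bounded because $Q^S>0$ on $[B,U]$. Thus (H) holds.

For an example, take the parameter table in Appendix~A of that paper, with the changes $g_\text{NaP}=0.5$ and $\theta=\theta_h=-40$. There $g_\text{L}=3$, $m_\infty'\le1/24$ and $V_\text{Na}-V_\text{I}=130$, so
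\[
C_mP_v\le0.5\cdot130/24-3<0 .
\]
For each $h$ and $n$, the voltage equation thus has exactly one zero.

Let $d^*\approx20.6$ solve $P(\theta,\frac12,1)=0$. For $d$ slightly above $d^*$, the silent branch reaches $\theta$ at a level $U$ slightly below $\frac12$, so $Q^S>0$ for $h\le U$. As $d\downarrow d^*$, we have $Q^S(U)=\frac12-U\to0$. Meanwhile $v^A(U)$ has a limit above $\theta_h$, so $Q^A(U)$ has a negative limit. The active equilibrium therefore lies at some $B<U<\frac12$, and $h_\infty(v^A(B))=B$ gives $v^A(B)>\theta$.

Hence (E1)--(E3) and (H) hold with $D=U$, and $f'(0)\to\infty$ as $d\downarrow d^*$. For every $N\ge3$, all three theorems apply, with $t_i^*=0$, whenever the drives $d_1,\dots,d_N$ lie in a sufficiently short interval above $d^*$.

\section{Derivation of the timing estimates}\label{app:timing}

Fix two segments $r,\tilde r$ in $K$ with the same word. Call an index interval $[m,n]$ a \emph{stretch} if some letter is absent from $w_m\dots w_{n-1}$. That cell waits throughout, so $\sum_{k=m}^{n-1}t_k\le M$.

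A \emph{round} is a stretch such that $w_m\dots w_n$ contains every letter. Its absent letter is $w_n$, and its duration is $\max_lr_l^m\ge\kappa$. Cutting greedily from the left divides any interval $[m,n]$ into $R(m,n)$ rounds and a final stretch.

We allow any slopes $a_k=f'_{w_k}(s_k)$ with $0\le s_k\le\max(t_k,\tilde t_k)$. These include the secant slopes, and they satisfy $a_k\asymp1$. Let $\beta\in(0,1]$ be a H\"older exponent of all the functions $\log f_i'$ on $[0,M]$.

\subsection{Estimates on one stretch}

\begin{lemma}\label{lem:stretch}
On a stretch $[m,n]$, solutions of \eqref{eq:lin} and \eqref{eq:adj} satisfy $|x^m|\le C|x^n|$ and $|\eta^n|\le C|\eta^m|$.
\end{lemma}

\begin{proof}
With $i=w_k$, the backward recurrence gives
\[
\|x^k\|\le\|x^{k+1}\|-\Bigl(\alpha_ia_k-\sum_{l\ne i}\alpha_l\Bigr)|\xi_k| .
\]
The bracket is positive if $s_k\le\delta$. There are at most $2M/\delta$ other steps, and each costs a bounded factor. The adjoint bound follows by duality.
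\end{proof}

\begin{lemma}\label{lem:sum}
For each $\omega\in(0,1]$, every stretch $[m,n]$ satisfies $\sum_{k=m}^{n-1}t_k^\omega\le C_\omega$.
\end{lemma}

\begin{proof}
A stretch has at most $M/\delta$ long steps. It therefore suffices to prove $\sum t_k^\omega\le C_\omega(\sum t_k)^\omega$ for a run of consecutive short steps. We use induction on the size of the set $J$ of cells active in the run. If $|J|=1$, the run has one step.

Otherwise, cut the run from the left into maximal pieces that each omit a letter of $J$. Let $T_1,\dots,T_q$ be the durations of all pieces but the last. If piece $j\le q$ starts at index $k$, then $T_j=\max_{l\in J}r_l^k$, so $V_J(r^k)\le T_j\le CV_J(r^k)$. By \eqref{eq:drift}, $V_J$ grows by a factor of at least $1+\gamma$ across this piece. Thus $T_j\le C(1+\gamma)^{j-q}T_q$, and $\sum_jT_j^\omega\le C_\omega T_q^\omega$. Now apply the induction hypothesis to every piece, including the last, and add.
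\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

\paragraph{Part (a)}
We prove this for all the allowed slopes. Suppose that $\eta^m\ge0$ is nonzero and that $[m,k]$ contains every letter. For $l\ne w_k$, let $k_l$ be the last index before $k$ at which $l$ is active. Then $\eta^k_l=|\eta^{k_l}|/a_{k_l}$.

Let $k_*$ be the least of the $k_l$. The coordinate created at step $k_*$ is unchanged on $[k_*+1,k]$. Hence $|\eta^{k_l}|\ge c|\eta^{k_*}|$, and so $\eta_l^k\ge c|\eta^{k_*}|$, for every $l\ne w_k$. Since $[k_*+1,k]$ is a stretch, Lemma~\ref{lem:stretch} gives $|\eta^k|\le C|\eta^{k_*}|$. So $\eta^k$ is balanced.

It remains to treat $\eta^m=\one$ when some letter is absent from $[m,k]$. The coordinate of that letter stays equal to $1$, so $|\eta^j|\ge1$ on $[m,k]$. Every free coordinate of $\eta^k$ is then at least $c$, while $|\eta^k|\le C$ by Lemma~\ref{lem:stretch}.

\paragraph{Part (b)}
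We first show that
\begin{equation}\label{eq:harnack}
t_k\asymp\tilde t_k\qquad\text{whenever a round $[k,j]$ starts at $k$.}
\end{equation}
The segment $r$ itself solves \eqref{eq:lin}, with the allowed slopes $b_q=f_{w_q}(t_q)/t_q$. Let $\chi$ be the adjoint solution for these slopes for which $\chi^k$ is the unit vector in coordinate $w_{k+1}$. By (a), $t_k=\chi^j\cdot r^j\asymp|\chi^j|$. In the same way, $\tilde t_k\asymp|\tilde\chi^j|$. Now $|\log(b_q/\tilde b_q)|\le C(t_q^\beta+\tilde t_q^{\,\beta})$, so Lemma~\ref{lem:sum} and \eqref{eq:ratio} give \eqref{eq:harnack}.

Return to the secant slopes and $\eta^m=\one$, and put $Z_k=\eta^k\cdot r^k$. By (a), $Z_k\asymp|\eta^k|$. From \eqref{eq:map} and \eqref{eq:adj}, with $f=f_{w_k}$,
\[
Z_{k+1}-Z_k=\frac{|\eta^k|}{a_k}\bigl(f(t_k)-a_kt_k\bigr).
\]
Put $s=\min(t_k,\tilde t_k)$. The last factor equals $f(s)-a_ks$, which is at least $f(s)-sf'(s)$. By strict concavity, this is a positive increasing function of $s>0$. So $Z_k$ increases. By \eqref{eq:harnack}, it grows by a factor of at least $1+c$ at each long step from which a round starts.

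Fix an integer $R_0>M/(\gamma\kappa)$. Any $R_0$ consecutive rounds contain a long step, since otherwise \eqref{eq:drift} would give $\|r\|>M$. Thus $Z$ grows by a factor of at least $1+c$ over any $R_0+1$ consecutive rounds. This proves (b).

\paragraph{Part (c)}
This is the averaging idea of \cite{avila2015}, with variable slopes. Let $\eta$ be balanced and $\eta\cdot x=0$. For all $N$ values of $l$, put
\[
y^k_l=x_l^k+\sum_{m\le j<k}\xi_j .
\]
These are the perturbations of the absolute escape times. Then $y_l^k=y_l^{k+1}$ for $l\ne w_k$, and orthogonality gives
\[
y^k_{w_k}=\sum_{l\ne w_k}\frac{\eta^k_l}{|\eta^k|}\,y_l^{k+1}.
\]
So each backward step replaces one coordinate by an average of the others, with all weights at least $c$. In particular, the interval $I_k$ spanned by the coordinates of $y^k$ lies in $I_{k+1}$.

During a round $[k,j]$, coordinate $w_j$ keeps a constant value $y_*$, and every other coordinate is replaced at least once. Hence $I_k\subset cy_*+(1-c)I_j$, and each round contracts the length by a factor $1-c$. Since $x^k_{w_k}=0$, the length of $I_k$ is comparable to $|x^k|$. This proves (c).

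\paragraph{Part (d)}
Let $g$ solve \eqref{eq:lin} with $g^n=\one/|\eta^n|$. Then $g^k\ge0$ and $\eta^k\cdot g^k=1$. By (a) and (b), $|g^k|\le C/|\eta^k|\le C\rho^{R(m,k)}$.

Write $x=\lambda g+\bar x$ with $\lambda=\eta\cdot x$, so that $\eta\cdot\bar x=0$. Evaluating $\lambda$ at $m$ gives $|\lambda|\le|x^m|$. Evaluating it at $n$ gives $|\lambda g^n|\le(N-1)|x^n|$, so $|\bar x^n|\le N|x^n|$. Now apply (c) to $\bar x$.

\paragraph{Part (e)}
Cut $[m,n]$ into $R=R(m,n)$ rounds and a final stretch, numbered $0,\dots,R$. On piece $j$, \eqref{eq:close} gives $|t_k-\tilde t_k|\le C(\rho^j+\rho^{R-j})$. Moreover,
\[
|\log f'_{w_k}(t_k)-\log f'_{w_k}(\tilde t_k)|\le C|t_k-\tilde t_k|^{\beta/2}\bigl(t_k^{\beta/2}+\tilde t_k^{\,\beta/2}\bigr).
\]
By Lemma~\ref{lem:sum}, piece $j$ contributes at most $C(\rho^j+\rho^{R-j})^{\beta/2}$. The sum over $j$ is bounded independently of $R$. \qed

\section{The passage map for small $\epsilon$}\label{app:passage}

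Between threshold crossings, the cells of \eqref{eq:ode} are uncoupled planar systems. We use the theorem of \cite{tikhonov1952} in the following form. Suppose that a reduced solution stays on a branch with $P_v<0$ for a compact time interval, and that the initial voltage lies in the basin of that branch. Then, as $\epsilon\to0$, $h$ converges uniformly to the reduced solution, and $v$ does so outside any initial time interval. The convergence is uniform over compact sets of such initial data.

\paragraph{Sections}
Put $s_0=\tau_L/2$. The section $\Pi_i$ consists of states in which $h_i$ has the value reached after active time $s_0$, cell $i$ is near its active branch, and the other cells are near their silent branches. Its coordinates are the voltage deviations $z$ and
\[
r_l=s_0+\int_{h_l}^{U_l}\frac{dh}{Q_l^S(h)},\qquad l\ne i .
\]
On $\pi(\Sigma_L)$, all nonzero coordinates of $r$ and $\Phi(r)$ are at least $\tau_L$. Restrict $r$ to a small closed neighborhood on which they exceed $\max(s_0,\max_it_i^*)$. Restrict $z$ to a cube so small that each voltage lies in the basin of its branch and on the same side of $\theta$. Let $j$ be the next cell to escape.

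\paragraph{Escape of cell $j$}
Drop the index $j$, take $n=1$, and put $v^*=v^S(U)$. Fix $\delta_1>0$ so that $Q>0$ and $P_h>0$ on the closed square of half-width $\delta_1$ about $(v^*,U)$. In the intrinsic case require also $v^*+\delta_1<\theta$, and in the synaptic case require $P_v<0$ on the square. By (E3), for every small $\delta_2>0$ we have $P>0$ whenever $|h-U|\le2\delta_2$, $v\le\theta$ and $|v-v^*|\ge\delta_1$.

By Tikhonov's theorem, all cells follow their branches until cell $j$ reaches $h=U-\delta_2$. Its voltage is then below $\theta$ and in the window $|v-v^*|<\delta_1$. It cannot leave this window downward, and inside the window $h$ increases at a rate bounded below. For $v\le\theta$, $P$ has a positive lower bound above the window, and also once $U+\delta_2\le h\le U+2\delta_2$. So, for small $\epsilon$, $v$ reaches $\theta$ after a further time $O(\delta_2)$, with $|h-U|<2\delta_2$.

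In the intrinsic case, $P>0$ at $v=\theta$ for $h$ near $U$. The crossing is then transversal, and $v$ cannot return while $h$ is near $U$. In the synaptic case, $P=0$ at the first hit would give $\epsilon v''=P_hQ>0$, which is impossible for arrival from below. So again $P>0$, which now means $h>U$. Since $P<0$ at the upper edge of the window, $v$ stays in the window and $h$ keeps increasing. Thus $P(\theta,h,1)$ stays positive and prevents a return.

\paragraph{Completion of the transition}
Cell $i$ is now inhibited, and $h_i<D_i$ because its active duration exceeds $t_i^*$. By (E1), it crosses $\theta$ downward, transversally, within time $O(\epsilon)$. Meanwhile the remaining cells are doubly inhibited, and each $h_l$ is bounded away from $U_l$. Just above the silent branch we have $P_l(v,h,2)\le P_l(v,h,1)<0$, so these cells stay in the basins of their silent branches.

After the second crossing, cell $j$ lies in the basin of its active branch by (E2), and cell $i$ lies in the basin of its silent branch by (E1). Tikhonov's theorem then carries the solution to $\Pi_j$, which it meets transversally.

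The transition contributes an error $O(\delta_2)$ to the slow variables, and $\delta_2$ was arbitrary. Hence $\Psi_\epsilon(r,z)\to(\Phi(r),0)$ uniformly. Both threshold crossings and the arrival at $\Pi_j$ are transversal, so $\Psi_\epsilon$ is continuous. \qed

\end{document}
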